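# On selecting response variables by a kick-one-out method in high-dimensional multivariate linear regression with unobserved explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the selection of non-redundant response variables in multivariate linear regression with normal errors when the explanatory variables are random, sub-Gaussian, and observed for only some, or none, of the $n$ individuals. We propose a kick-one-out method based on the residuals of each response regressed on the other responses. The number of responses may be any fraction of $n$ bounded away from one, the covariance matrix is arbitrary, and no sparsity is assumed. For every fixed distribution of the explanatory variables, we identify a non-centrality parameter that governs the problem. Our polynomial-time method is consistent when this parameter exceeds a constant multiple of $\log n$. Below a smaller multiple no method is uniformly consistent, provided that the signals do not exceed a certain constant and polynomially many responses are redundant. In particular, if no linear combination of the explanatory variables is normal, they need not be observed at all. If, in addition, the signals of constant size span the explanatory space, then the weakest detectable signal has the same order as with fully observed explanatory variables.

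## 1 Introduction

Let $y$ be a $p$-dimensional response vector and $x$ a $k$-dimensional random explanatory vector. We consider the multivariate linear regression model

$$y=\mu+\Theta'x+\varepsilon,\qquad \varepsilon\sim\mathcal N_p(0,\Sigma),\tag{1}$$

where $\varepsilon$ is independent of $x$, and the vector $\mu$, the $k\times p$ matrix $\Theta$ and the positive definite matrix $\Sigma$ are unknown. Following [10], a group of responses is redundant if its conditional expectation given $x$ and the other responses does not involve $x$. (A different notion of response selection is studied in [12].) Oda, Yanagihara and Fujikoshi [15] showed that the kick-one-out (KOO) method of [2, 14, 20] finds the non-redundant responses when $(p+k)/n$ has a limit below one and their non-centrality parameters are at least of order $n$.

In calibration and discriminant analysis, $x$ is a reference measurement or a group label, and it is often the expensive part of the data. This raises the question of how much of $x$ must be observed in order to decide which responses carry the information about it. If $x$ is a group label that is never observed, the problem is that of selecting variables for model-based clustering, as formulated in [13, 16]. Inspecting the responses one at a time does not solve it. A redundant response can be far from normal, and a non-redundant response can be exactly normal.

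For the clustering problem, [13] proved consistency of a BIC-type criterion with $p$ fixed. The high-dimensional results of [1, 4] allow $p>n$, but they require a sparse discriminant vector and eigenvalue conditions on $\Sigma$, and [4] also requires a good initial estimate. Detection and selection for two groups with a sparse mean difference were studied in [18]. For an unstructured $\Sigma$, the polynomial-time clustering method of [6] needs $n$ of order $p^2$, up to logarithms. We are not aware of a consistent selection method for arbitrary $\Sigma$ with $p$ proportional to $n$.

We give such a method and determine the signal strength that the problem requires. Suppose that $x$ is sub-Gaussian with a fixed distribution, that it is observed for $n_1\ge0$ individuals, and that $p/n$ is bounded away from one. To the $\ell$-th response we attach a vector $a_\ell\in\mathbb R^k$, which vanishes exactly when that response is redundant. The quantity that governs selection is

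$$\delta_\ell=n_1\|a_\ell\|^2+n\max_{b\in\mathcal A}|a_\ell'\nabla\psi(b)|^2,\tag{2}$$

where $\mathcal A$ is the convex hull of $\pm a_1,\dots,\pm a_p$, and $\psi$ is the characteristic function of the standardized $x$ divided by the standard normal one. Our method is consistent if $\delta_\ell\ge C\log n$ for all non-redundant responses. Conversely, for every configuration of vectors $a_\ell$ shorter than a certain constant, this order is necessary for consistency over all covariance matrices, provided that polynomially many responses are redundant.

Formula (2) shows that strong responses help to detect weak ones. For two hidden groups with equal probabilities, the condition becomes

$$n\lambda_{\min}\lambda_{\max}^3\ge C\log n,$$

where $\lambda_{\min}$ and $\lambda_{\max}$ are the smallest and largest nonzero values of $\|a_\ell\|^2$. Thus one response with a signal of constant size replaces all $n$ labels, up to a constant factor.

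Several ingredients come from earlier work. The use of Stein's identity to find non-normal directions is due to [3]. It is known that residuals acquire a normal component when $p/n$ does not vanish (e.g., [8]). The lower bound uses hidden-direction models and Hermite expansions as in [7, 19]. To match the two bounds for every distribution of $x$, we borrow from [9] the idea of controlling an analytic family through the ideal generated by its Taylor coefficients.

Section 2 describes the framework and the method. Section 3 states the consistency and optimality results, and Section 4 gives examples. The proofs are in the Appendices.

## 2 Framework for selecting response variables

### 2.1 Redundancy and loadings

We standardize $x$ so that $E[x]=0$ and $\mathrm{Cov}(x)=I_k$. The method below is invariant under affine transformations of $x$, so this standardization need not be known. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_\ell$ for the $\ell$-th coordinate vector, and $\mathrm i$ for the imaginary unit.

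For $j\subset\omega=\{1,\dots,p\}$ with complement $\bar j$, the responses in $\bar j$ are redundant when $\Theta_{\bar j}-\Theta_j\Sigma_{jj}^{-1}\Sigma_{j\bar j}=O$. By block inversion, this means that the columns of $\Theta\Sigma^{-1}$ indexed by $\bar j$ vanish. Hence the true subset $j_*$, the smallest such $j$, indexes the nonzero columns of $\Theta\Sigma^{-1}$.

Let $\Omega=(\Sigma+\Theta'\Theta)^{-1}$ be the inverse covariance matrix of $y$, and put

$$r_\ell=\Omega_{\ell\ell}^{-1/2}e_\ell'\Omega(y-\mu),\qquad a_\ell=E[xr_\ell]=\Omega_{\ell\ell}^{-1/2}\Theta\Omega e_\ell .$$

Here $r_\ell$ is the standardized residual of $y_\ell$ after linear regression on the other responses. We call $a_\ell$ the *loading* of $y_\ell$ and write $\Lambda=(a_1,\dots,a_p)$. Since

$$\Theta\Omega=(I_k+\Theta\Sigma^{-1}\Theta')^{-1}\Theta\Sigma^{-1},\tag{3}$$

we have $j_*=\{\ell\mid a_\ell\ne0\}$.

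The *signal* $\lambda_\ell=\|a_\ell\|^2\in[0,1)$ is the decrease in the sum of squared canonical correlations between $x$ and $y$ when $y_\ell$ is kicked out. We denote the minimum and maximum of $\lambda_\ell$ over $j_*$ by $\lambda_{\min}$ and $\lambda_{\max}$.

### 2.2 Kick-one-out method based on residuals

Define

$$\psi(v)=E[\exp(\mathrm iv'x+v'v/2)].$$

Suppose that $r=a'x+g_1$ and $w=b'x+g_2$, where $(g_1,g_2)$ is centered normal and independent of $x$. Stein's identity gives $E[g_1e^{\mathrm iw}]=\mathrm iE[g_1g_2]E[e^{\mathrm iw}]$. Since $E[rw]=a'b+E[g_1g_2]$, it follows that

$$E\big[(r-\mathrm iE[rw])e^{\mathrm iw}\big]=E\big[(a'x-\mathrm ia'b)e^{\mathrm iw}\big]=-\mathrm i\,e^{-E[w^2]/2}\,a'\nabla\psi(b).\tag{4}$$

The right side vanishes if $a=0$, and the left side can be estimated without observing $x$. We take $r=r_\ell$ and let $w$ range over combinations of a few residuals.

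Let $(y_{(i)},x_{(i)})$, $i=1,\dots,n$, be independent copies of $(y,x)$, with $n>p$. We observe $Y=(y_{(1)},\dots,y_{(n)})'$, but we observe $x_{(i)}$ only for $i\le n_1$, where $0\le n_1\le n$. Let $\hat r_\ell\in\mathbb R^n$ be the least-squares residual of the $\ell$-th column of $Y$ on an intercept and the other columns, rescaled to length $\sqrt n$. Put $\hat R=(\hat r_1,\dots,\hat r_p)$. The sample version of the left side of (4) is

$$\Phi(r,w)=\frac1n\sum_{i=1}^n\Big(r_i-\mathrm i\,\frac{r'w}{n}\Big)e^{\mathrm iw_i},\qquad r,w\in\mathbb R^n .$$

Fix an integer $h\ge1$. Let $\mathcal B_h$ be the set of $t\in\mathbb R^p$ with $\|t\|_1\le1$ and at most $h$ nonzero elements, and let $\mathcal T_h=\mathcal B_h\cap n^{-1/2}\mathbb Z^p$. Let $P_1$ be the projection onto the column space of the $n\times(k+1)$ matrix whose $i$-th row is $(1,x_{(i)}')$ for $i\le n_1$ and zero otherwise. For a threshold $\alpha>0$, the selected subset is

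$$\hat j=\{\ell\in\omega\mid S_\ell>\alpha\},\qquad S_\ell=\|P_1\hat r_\ell\|^2+n\max_{t\in\mathcal T_h}|\Phi(\hat r_\ell,\hat Rt)|^2.\tag{5}$$

When $n_1=0$, the first term of $S_\ell$ is absent. The matrix $\hat R$ is obtained from one matrix inversion, and $\#(\mathcal T_h)\le(3p\sqrt n)^h$. Hence (5) takes $O(np(p\sqrt n)^h)$ operations. No model for $x$ is fitted.

## 3 Model selection consistency and optimality

Put $\nu=1-p/n$. We make the following assumptions.

**Assumption A1.** *There is a constant $\nu_0>0$ such that $\nu\ge\nu_0$.*

**Assumption A2.** *There is a constant $L\ge1$ such that $E[e^{v'x}]\le\exp(L^2\|v\|^2/2)$ for all $v\in\mathbb R^k$.*

When $p$ is proportional to $n$, the sample residuals are not close to the population residuals. The next lemma shows that they behave like population residuals with loadings multiplied by $\sqrt\nu$, whatever $\Sigma$ is (the proof is in Appendix 1).

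**Lemma 1.** *Under Assumptions A1 and A2, there is a constant $C=C(L,h,\nu_0)$ with the following property. Let $J\subset\omega$ have at most $h+1$ elements, and let $u\ge1$ satisfy $k+u\le n/C$. On an enlarged probability space there are vectors $r_\ell^\circ\in\mathbb R^n$, $\ell\in J$, with elements*

$$r^\circ_{\ell i}=\sqrt\nu\,a_\ell'x_{(i)}+g_{\ell i},\qquad \mathrm{Var}(r^\circ_{\ell i})=1,$$

*where the vectors $(g_{\ell i})_{\ell\in J}$, $i=1,\dots,n$, are i.i.d. centered normal and independent of $x_{(1)},\dots,x_{(n)}$, such that*

$$P\Big(\max_{\ell\in J}\|\hat r_\ell-r_\ell^\circ\|>C\sqrt{k+u}\Big)\le Ce^{-u}.$$

In view of (4) and Lemma 1, the second term of $S_\ell$ is governed by

$$d_{\ell,h}=\max_{t\in\mathcal B_h}|a_\ell'\nabla\psi(\sqrt\nu\Lambda t)|.$$

This gives the following result, in which $k$ may grow with $n$ (the proof is in Appendix 2).

**Theorem 1.** *Under Assumptions A1 and A2, there is a constant $C_1=C_1(L,h,\nu_0)$ such that, if $k+\log n\le n/C_1$ and*

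$$C_1(k+\log n)\le\alpha\le C_1^{-1}\min_{\ell\in j_*}\big(n_1\lambda_\ell+nd_{\ell,h}^2\big),$$

*then the method (5) satisfies $P(\hat j=j_*)\ge1-1/n$.*

To study optimality, we fix the distribution of $x$. The second assumption below is needed only for explicit rates. It holds for every bounded $x$.

**Assumption A3.** *The dimension $k$ and the distribution of $x$ do not depend on $n$.*

**Assumption A4.** *For every $v\ne0$, the variable $v'x$ is not normal.*

For a unit vector $v$, let $m(v)$ be the smallest $m\ge3$ such that the $m$-th cumulant of $v'x$ is nonzero. Under Assumptions A2–A4, the sets $\{v\mid m(v)\le m\}$ form an increasing open cover of the unit sphere. Therefore $m_*=\max_vm(v)$ is finite.

Put $d_\ell=\max_{b\in\mathcal A}|a_\ell'\nabla\psi(b)|$, so that (2) reads $\delta_\ell=n_1\lambda_\ell+nd_\ell^2$. The next proposition describes $d_\ell$ (the proof is in Appendix 3).

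**Proposition 1.** *Suppose that Assumptions A1–A3 hold, and that Assumption A4 also holds in (ii)–(iv). The constants $C$ depend only on $\nu_0$, the distribution of $x$, and $v$ or $\tau$ where these appear.*

(i) *We have $d_{\ell,h}\le d_\ell$ and $d_\ell^2\le C\lambda_\ell$. If $h\ge k$, then $d_\ell\le Cd_{\ell,h}$.*

(ii) *We have $d_{\ell,1}^2\ge\lambda_\ell^{m_*}/C$.*

(iii) *If all loadings are multiples of a unit vector $v$, then $d_\ell^2$ lies between $C^{-1}$ and $C$ times $\lambda_\ell\lambda_{\max}^{m(v)-1}$.*

(iv) *If $\mathcal A$ contains the centered ball of radius $\tau>0$, then $d_\ell^2\ge\lambda_\ell/C$.*

We can now state the main result, in which $\delta_{\min}=\min_{\ell\in j_*}\delta_\ell$ (the proof is in Appendix 4).

**Theorem 2.** *Under Assumptions A1–A3, there are constants $C,\rho>0$, depending only on $\nu_0$ and the distribution of $x$, such that the following hold for every $0\le n_1\le n$.*

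(i) *If $n\ge C$ and $\delta_{\min}\ge C\log n$, then the method (5) with $h=k$ and $\alpha=C_1(k+\log n)$ satisfies $P(\hat j=j_*)\ge1-1/n$.*

(ii) *Let $1\le s<p$, and let $b_1,\dots,b_s\in\mathbb R^k$ be any nonzero vectors of length at most $\rho$. Let $\mathcal P$ be the set of all $(\mu,\Theta,\Sigma)$ whose nonzero loadings are $b_1,\dots,b_s$ in some order, so that $\delta_{\min}$ is constant on $\mathcal P$. Then every selection method $\tilde j$, even one that knows $b_1,\dots,b_s$ and the distribution of $x$, satisfies*

$$\inf_{\mathcal P}P(\tilde j=j_*)\le\frac{C\delta_{\min}+\log2}{\log(p-s+1)}.$$

When $p-s\ge n^c$ for a constant $c>0$, the two parts match up to a constant factor, separately for each configuration in (ii). The constant $C_1$ depends on the distribution of $x$ only through $L$. If $\delta_{\min}/\log n\to\infty$, any $\alpha$ with $\alpha/\log n\to\infty$ and $\alpha/\delta_{\min}\to0$ may be used.

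Substituting Proposition 1 into Theorem 1 gives explicit conditions.

**Corollary 1.** *Suppose that Assumptions A1–A4 hold and that $x$ is never observed. For a sufficiently large constant $C$, the method (5) with $\alpha=C_1(k+\log n)$ satisfies $P(\hat j=j_*)\to1$ in each of the following cases.*

(i) *$h=1$ and $\lambda_{\min}\ge C(\log n/n)^{1/m_*}$.*

(ii) *$h=k=1$ and $\lambda_{\min}\lambda_{\max}^{m_*-1}\ge C\log n/n$.*

(iii) *$h=k$, the set $\mathcal A$ contains a centered ball of fixed radius, and $\lambda_{\min}\ge C\log n/n$.*

Within the range $\lambda_{\max}\le\rho^2$ and $p-s\ge n^c$, none of these orders can be improved. For (i), take in Theorem 2(ii) a single loading in a direction $v$ with $m(v)=m_*$, and use Proposition 1(iii). For (ii) and (iii), Proposition 1(iii) and (i) show that the order is necessary for every configuration. In case (iii) it remains necessary when $n_1=n$. In that case, observing all the explanatory variables improves the threshold by at most a constant factor.

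We finally compare these results with [15], taking $\mu=0$. The non-centrality parameter used there is at most $\|X\|^2\|\Theta\Sigma^{-1}e_\ell\|^2/(\Sigma^{-1})_{\ell\ell}$, where $X=(x_{(1)},\dots,x_{(n)})'$. By (3) and $\Omega_{\ell\ell}\le(\Sigma^{-1})_{\ell\ell}$, this is at most $\|X\|^2(1+\|\Theta\Sigma^{-1}\Theta'\|)^2\lambda_\ell$. Suppose that Assumptions A1–A4 hold and that $\Theta\Sigma^{-1}\Theta'$ is bounded. Then the signal condition of [15] keeps $\lambda_{\min}$ away from zero, and Corollary 1(i) gives consistency without any use of $X$.

The normality of $\varepsilon$ is essential to our method. We prove optimality only up to constants and only for fixed $k$, and we give no method for $p\ge n$.

## 4 Examples

**Two hidden groups.** Let $x$ be a standardized Bernoulli variable with fixed success probability $\pi$. Then $m_*=3$ if $\pi\ne1/2$, and $m_*=4$ if $\pi=1/2$. The conditions of Corollary 1(ii) are

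$$n\lambda_{\min}\lambda_{\max}^2\ge C\log n\quad(\pi\ne1/2),\qquad n\lambda_{\min}\lambda_{\max}^3\ge C\log n\quad(\pi=1/2).$$

For equal signals these give the exponents $1/3$ and $1/4$, which also occur in the detection problems of [18].

**Several hidden groups.** For $G$ groups with fixed positive probabilities, let $x$ be the standardized indicator vector, so that $k=G-1$. A distribution on points $z_1,\dots,z_G$ gives mean zero to $\prod_g(z-z_g)^2$, so it cannot share its first $2G$ moments with a normal distribution. Hence $m_*\le2G$, and $\lambda_{\min}\ge C(\log n/n)^{1/(2G)}$ suffices. Equality $m_*=2G$ holds when the group probabilities are the Gauss–Hermite weights.

**Many hidden factors.** Let the elements of $x$ be independent random signs, so that $L=1$ and $\psi(v)=\prod_qe^{v_q^2/2}\cos v_q$. For $|z|\le1$ we have $\cos z\ge e^{-z^2}$ and $z(\tan z-z)\ge z^4/3$. Taking $t=e_\ell$ therefore gives $d_{\ell,1}\ge\nu^{3/2}\|a_\ell\|_4^4/(3e)$. By Theorem 1, consistent selection is possible for every $k=o(n)$ if $\min_{\ell\in j_*}\|a_\ell\|_4$ stays away from zero.

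**Recovering the hidden variable.** Let $k=h=1$. After selection, recompute $\hat R$ from the selected responses alone, and let $P$ be the projection onto their centered columns. For $w=\hat Rt$, with $t$ in the corresponding grid $\mathcal T_1$, put

$$\hat v_t=Pe^{\mathrm iw}-\mathrm i\,(n^{-1}1_n'e^{\mathrm iw})\,w,$$

where the exponential is taken elementwise. Let $\hat v$ be the longest of the real and imaginary parts of these vectors. The following is proved in Appendix 5.

**Proposition 2.** *In the setting of Corollary 1(ii), suppose that $\lambda_{\max}$ stays away from zero and $\#(j_*)=o(n)$. Then the angle between the lines spanned by $\hat v$ and by the vector of best linear predictors $(\Theta\Omega(y_{(i)}-\mu))_{i\le n}$ tends to zero in probability.*

For two groups these predictors are Fisher's discriminant scores. Under the stated conditions they can therefore be recovered, up to scale, in polynomial time and without labels, for arbitrary $\Sigma$ and any ratio $p/n$ bounded away from one.

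## Appendix 1: Proof of Lemma 1

Put $\epsilon=\{(k+u)/n\}^{1/2}$, which we may assume to be small. Constants depend only on $L$, $h$ and $\nu_0$, and each estimate below holds with probability at least $1-Ce^{-u}$.

First, we separate the non-normal part of the data. The vector $z=\Omega^{1/2}(y-\mu)$ has identity covariance matrix and can be written as

$$z=M'x+\tilde\varepsilon,\qquad M=\Theta\Omega^{1/2},\qquad\tilde\varepsilon\sim\mathcal N_p(0,I_p-M'M).$$

It satisfies the inequality in Assumption A2 with the same $L$. Moreover, $r_\ell=u_\ell'z$ and $a_\ell=Mu_\ell$ for the unit vector $u_\ell=\Omega_{\ell\ell}^{-1/2}\Omega^{1/2}e_\ell$.

Let $\mathcal L$ be the span of the rows of $M$ and the vectors $u_\ell$, $\ell\in J$. Its dimension $d$ is at most $k+h+1$. The component of $z$ orthogonal to $\mathcal L$ is standard normal, and it is independent of $x$ and the component in $\mathcal L$ jointly. In orthonormal coordinates adapted to $\mathcal L$, the data matrix of $z$ is thus $(U,G)$. Here $U$ is $n\times d$, and $G$ is an $n\times(p-d)$ standard normal matrix independent of $(X,U)$. We regard each $u_\ell$ as a vector in $\mathbb R^d$ and write $u_\ell=\Pi v_\ell$, where $\Pi$ has $q\le h+1$ orthonormal columns and $\|v_\ell\|=1$.

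Let $H$ be the centering matrix. The residual $\hat r_\ell$ is a positive multiple of $HY(Y'HY)^{-1}e_\ell$. Hence it is a positive multiple of the unique vector $f_\ell$ in the column space of $H(U,G)$ with $U'f_\ell=nu_\ell$ and $G'f_\ell=0$. Let $Q$ be the projection onto the orthogonal complement of the columns of $(1_n,U)$. Direct verification gives

$$f_\ell=(F_0+F_1)v_\ell,\qquad F_0=nHU(U'HU)^{-1}\Pi,\qquad F_1=-QG(G'QG)^{-1}G'F_0,$$

where $F_1=O$ if $p=d$.

Next, we consider $F_0$. The standard sub-Gaussian bounds (e.g., [17, Theorem 4.6.1]) give $\|U'U/n-I_d\|\le C\epsilon$ and $\|U'1_n/n\|\le C\epsilon$. Consequently,

$$\|F_0-U\Pi\|\le C\sqrt n\,\epsilon,\qquad\|F_0'F_0/n-I_q\|\le C\epsilon.\tag{6}$$

We now consider $F_1$, conditionally on $(X,U)$. Since $QF_0=O$, the matrices $QG$ and $G'F_0$ are independent. The matrix $G'QG$ is a standard Wishart matrix of order $p-d$ with $n-1-d$ degrees of freedom. By the distribution of Hotelling's statistic, for each fixed $v$,

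$$\|F_1v\|^2\sim\|F_0v\|^2\,\chi^2_{p-d}/\chi^2_{n-p}.$$

Put $\kappa=\{p/(n-p)\}^{1/2}$. We use (6), the concentration bound $|\chi_m-\sqrt m|\le C\sqrt u$, and $\sqrt p-\sqrt{p-d}\le\sqrt d$. For a fixed unit vector $v$, they show that $\|F_1v\|/\sqrt n$ is within $C\epsilon$ of $\kappa$. Applying this to the coordinate vectors and their normalized pairwise sums gives $\|F_1'F_1/n-\kappa^2I_q\|\le C(\kappa\epsilon+\epsilon^2)$. Hence

$$\|(F_1'F_1)^{1/2}-\kappa\sqrt n\,I_q\|\le C\sqrt n\,\epsilon.\tag{7}$$

The conditional distribution of $F_1$ is invariant under orthogonal transformations of the range of $Q$. Thus $F_1=V(F_1'F_1)^{1/2}$, where $V$ is a uniformly distributed orthonormal $q$-frame in that range. (If $F_1$ is rank deficient, complete the frame uniformly at random.) Independently of everything else, draw a standard Wishart matrix $W$ of order $q$ with $n-1-d$ degrees of freedom and an $n\times q$ standard normal matrix $\Gamma_0$. Put

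$$\Gamma=VW^{1/2}+(I_n-Q)\Gamma_0 .$$

Given $(X,U)$, this matrix is standard normal, so it is independent of $(X,U)$. Since $I_n-Q$ has rank $d+1$, we have $\|\Gamma-\sqrt nV\|\le C\sqrt n\,\epsilon$. Together with (7), this gives $\|F_1-\kappa\Gamma\|\le C\sqrt n\,\epsilon$.

Finally, define $r_\ell^\circ=\sqrt\nu\,Uu_\ell+\sqrt{1-\nu}\,\Gamma v_\ell$. These vectors have the stated distribution. Since $\sqrt\nu\,\kappa=\sqrt{1-\nu}$, we obtain $\|\sqrt\nu f_\ell-r^\circ_\ell\|\le C\sqrt n\,\epsilon$. By Bernstein's inequality, $\|r_\ell^\circ\|$ is within $C\sqrt n\,\epsilon$ of $\sqrt n$. Rescaling $\sqrt\nu f_\ell$ to length $\sqrt n$ therefore moves it by at most $C\sqrt n\,\epsilon$, and the result is $\hat r_\ell$. □

## Appendix 2: Proof of Theorem 1

Let $u$ be a sufficiently large constant multiple of $\log n$, and let $\epsilon$ be as in Appendix 1. Fix $\ell$ and $t\in\mathcal T_h$. Apply Lemma 1 with $J$ consisting of $\ell$ and the support of $t$, and put $w^\circ=\sum_{q\in J}t_qr_q^\circ$. The elements of $w^\circ$ have a common variance $\sigma_t^2\le1$, and the coefficient vector of $x_{(i)}$ in them is $\sqrt\nu\Lambda t$.

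On the set $\|r\|,\|w\|\le2\sqrt n$, the function $\Phi$ is Lipschitz with constant $C/\sqrt n$. Hence $\Phi(\hat r_\ell,\hat Rt)$ is within $C\epsilon$ of $\Phi(r_\ell^\circ,w^\circ)$. The latter is built from the averages of $r^\circ_{\ell i}e^{\mathrm iw_i^\circ}$, $r^\circ_{\ell i}w^\circ_i$ and $e^{\mathrm iw_i^\circ}$, each of which has i.i.d. sub-exponential terms. Bernstein's inequality and (4) give

$$\Big|\Phi(\hat r_\ell,\hat Rt)+\mathrm i\,e^{-\sigma_t^2/2}\sqrt\nu\,a_\ell'\nabla\psi(\sqrt\nu\Lambda t)\Big|\le C\epsilon\tag{8}$$

with probability at least $1-Ce^{-u}$. This event involves only the data. By the choice of $u$, it holds for all $\ell$ and $t\in\mathcal T_h$ with probability at least $1-1/(2n)$.

Rounding $t\in\mathcal B_h$ toward zero to a point of $\mathcal T_h$ changes $\Lambda t$ by at most $h/\sqrt n$. Since $\mathrm{Cov}(x)=I_k$, the Hessian of $\psi$ is bounded on the real unit ball by an absolute constant. Thus (8) implies

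$$\max_{t\in\mathcal T_h}|\Phi(\hat r_\ell,\hat Rt)|\ge\sqrt{\nu/e}\;d_{\ell,h}-C\epsilon .$$

It also implies that this maximum is at most $C\epsilon$ when $a_\ell=0$.

Next, we consider the first term of $S_\ell$. By Lemma 1, $\|P_1\hat r_\ell\|$ is within $C\sqrt{k+u}$ of $\|P_1r^\circ_\ell\|$. If $a_\ell=0$, then $r_\ell^\circ$ is standard normal and independent of $P_1$, so $\|P_1r_\ell^\circ\|\le C\sqrt{k+u}$. If $a_\ell\ne0$ and $n_1\ge u$, put $\xi_i=a_\ell'x_{(i)}/\|a_\ell\|$ for $i\le n_1$ and $\xi_i=0$ otherwise. Bernstein's inequality gives

$$\xi'r_\ell^\circ\ge n_1\sqrt{\nu\lambda_\ell}-C\sqrt{n_1u},\qquad\|\xi\|^2\le Cn_1 .$$

Since $P_1\xi=\xi$, we obtain $\|P_1r_\ell^\circ\|\ge\sqrt{n_1\lambda_\ell}/C-C\sqrt u$. This bound is trivial if $n_1<u$. The resulting estimates of $\|P_1\hat r_\ell\|$ hold for all $\ell$ with probability at least $1-1/(2n)$.

Combining the two terms, with probability at least $1-1/n$ we have

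$$S_\ell\le C(k+\log n)\quad(\ell\notin j_*),\qquad S_\ell\ge\frac{n_1\lambda_\ell+nd_{\ell,h}^2}{C}-C(k+\log n)\quad(\ell\in j_*).$$

The theorem follows by taking $C_1$ sufficiently large. □

## Appendix 3: Proof of Proposition 1

For $a\in\mathbb R^k$ and a $k\times(k+1)$ matrix $B$, expand

$$a'\nabla\psi(Bv)=\sum_\gamma c_\gamma(a,B)v^\gamma$$

over multi-indices $\gamma$, and put

$$\beta_r(a,B)=\sum_{|\gamma|=r}|c_\gamma(a,B)|,\qquad N_\eta(a,B)=\max_{v\in[-\eta,\eta]^{k+1}}|a'\nabla\psi(Bv)|.$$

A matrix with fewer columns is padded with zeros. The following lemma bounds all Taylor coefficients by the values on a small real cube, uniformly in $a$ and $B$ (the proof is in Appendix 6).

**Lemma A.1.** *Under Assumptions A2 and A3, there is a constant $K\ge1$, and for each $\eta\in(0,1]$ a constant $C_\eta$, such that*

$$\beta_r(a,B)\le C_\eta\frac{K^r}{\sqrt{r!}}N_\eta(a,B)$$

*for all $r\ge0$ and all $a,B$ with elements in $[-1,1]$.*

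First, we show (i). The first two inequalities hold because $\sqrt\nu\Lambda t\in\mathcal A$ and $\nabla\psi$ is bounded on the unit ball. For the third, choose among the loadings a basis of their span with maximal volume, and let $B$ have these columns. By Cramer's rule, every loading, and hence every point of $\mathcal A$, has the form $Bv$ with $\|v\|_\infty\le1$. With $\eta=\sqrt{\nu_0}/k$ and $h\ge k$, Lemma A.1 gives

$$d_\ell\le\sum_r\beta_r(a_\ell,B)\le CN_\eta(a_\ell,B)\le Cd_{\ell,h}.$$

Next, we show (ii). Let $\psi_r$ be the homogeneous part of $\psi$ of degree $r$. For a unit vector $v$, the first nonzero term of $\psi(zv)-1$ in powers of $z$ has degree $m(v)$. By compactness, $\max_{1\le r\le m_*}|\psi_r(v)|$ is bounded away from zero on the unit sphere. Take $B=a_\ell$ and $\eta=\sqrt{\nu_0}$. Then $\beta_{r-1}(a_\ell,B)=r|\psi_r(a_\ell)|$, so Lemma A.1 gives $d_{\ell,1}\ge N_\eta(a_\ell,B)\ge\|a_\ell\|^{m_*}/C$.

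For (iii), $d_\ell$ equals $\|a_\ell\|$ times the maximum of $|(d/dz)\psi(zv)|$ over $|z|\le\lambda_{\max}^{1/2}$. This derivative is an entire function with a zero of order exactly $m(v)-1$ at the origin, which gives the claim.

For (iv), the function $v\mapsto\max_{\|b\|\le\tau}|v'\nabla\psi(b)|$ is continuous on the unit sphere. It is positive because $\psi(zv)$ is not constant in $z$. Hence it is bounded away from zero. □

## Appendix 4: Proof of Theorem 2

Part (i) follows from Theorem 1 and Proposition 1(i). We prove (ii). Reorder the vectors so that $a=b_s$ attains $\delta_{\min}$, and put $D=\max_{b\in\mathcal A}|a'\nabla\psi(b)|$. Then $\delta_{\min}=n_1\|a\|^2+nD^2$.

First, we construct $p-s+1$ members of $\mathcal P$. Let $B$ be a basis of maximal volume among $b_1,\dots,b_s$, as in Appendix 3. Then $(b_1,\dots,b_{s-1})=BT$, where $T$ has at most $k$ rows and elements in $[-1,1]$. Add a diagonal matrix to $T'T/(2k)$ to obtain a matrix $R$ with unit diagonal. The added elements are at least $1/2$, so $R$ is positive definite and

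$$\|TR^{-1/2}\|\le\sqrt{2k}.\tag{9}$$

(If $s=1$, these matrices are empty.)

For $\ell=s,\dots,p$, let $M_\ell$ be the $k\times p$ matrix whose first $s-1$ columns are $BTR^{-1/2}$, whose $\ell$-th column is $a$, and whose other columns vanish. Put

$$\Omega=\mathrm{diag}(R,I_{p-s+1}),\quad\mu=0,\quad\Theta=M_\ell\Omega^{-1/2},\quad\Sigma=\Omega^{-1/2}(I_p-M_\ell'M_\ell)\Omega^{-1/2}.$$

By (9), $\|M_\ell\|\le1/2$ for small $\rho$, so $\Sigma$ is positive definite. The covariance matrix of $y$ is $\Omega^{-1}$, and the loadings are the columns of $M_\ell\Omega^{1/2}$. Thus this parameter belongs to $\mathcal P$ and has $j_*=\{1,\dots,s-1,\ell\}$.

Let $\mathbb P_\ell$ be the distribution of the observed data under this parameter, and let $\mathbb P_0$ be obtained by replacing $a$ with zero. By Fano's inequality, it suffices to show that the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbb P_\ell,\mathbb P_0)\le C(n_1\|a\|^2+nD^2).\tag{10}$$

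The matrix $\Omega$ is common to all these distributions, so we may work with $z=\Omega^{1/2}y$. Rotate its first $s-1$ coordinates so that at most $k$ of them have nonzero coefficients on $x$. Denote these coordinates by $\zeta$ and their coefficient matrix by $A_0$, and put $A=(A_0,a)$. By (9), every column of $A$ belongs to $2k\mathcal A$. Under $\mathbb P_\ell$,

$$(\zeta',z_\ell)'\mid x\sim\mathcal N(A'x,I-A'A),$$

and under $\mathbb P_0$ the same holds with $(A_0,0)$ in place of $A$. Under both, the other coordinates are standard normal and independent of $(x,\zeta,z_\ell)$.

Consider an individual whose $x$ is observed. The two conditional means differ by $a'x$. The two covariance matrices have eigenvalues in $[3/4,1]$ and differ by $O(\|a\|)$. The formula for the divergence between normal distributions bounds this individual's contribution by $C\|a\|^2$.

Next, consider an individual whose $x$ is not observed. Let $f$ and $f_0$ be the densities of $(\zeta,z_\ell)$ under the two models with respect to the standard normal measure, and take $L^2$ and $L^4$ norms under that measure. The contribution is at most the chi-squared divergence, which is at most

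$$\|f-f_0\|_{L^4}^2\,\|1/f_0\|_{L^2}.$$

Put $V=I-A_0'A_0$. Jensen's inequality for the expectation over $x$, together with $\|A_0\|\le1/2$, gives

$$\log f_0\ge-\tfrac12\zeta'(V^{-1}-I)\zeta-\tfrac12\mathrm{tr}(V^{-1}A_0'A_0)\ge-(\|\zeta\|^2+k)/6 .$$

Hence $\|1/f_0\|_{L^2}\le C$.

It remains to bound $\|f-f_0\|_{L^4}$. Write $\psi(Av)=\sum_\gamma\phi_\gamma v^\gamma$, and let $H_\gamma$ be the products of monic Hermite polynomials. Hypercontractivity [11, Theorem 5.10] gives $\|H_\gamma\|_{L^4}\le3^{|\gamma|/2}\sqrt{|\gamma|!}$. By (12) in Appendix 6, $\sum_{|\gamma|=r}|\phi_\gamma|\le(C\rho)^r/\sqrt{r!}$. For small $\rho$, the series $\sum_\gamma\mathrm i^{-|\gamma|}\phi_\gamma H_\gamma$ therefore converges in $L^4$. Its Fourier transform under the standard normal measure is $e^{-\|v\|^2/2}\psi(Av)$, which is the characteristic function of $(\zeta,z_\ell)$. So the series equals $f$.

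In the same way, $f_0$ consists of the terms that do not involve the last variable. The derivative of $\psi(Av)$ in that variable is $a'\nabla\psi(Av)$. Hence

$$\|f-f_0\|_{L^4}\le\sum_{r\ge0}3^{(r+1)/2}\sqrt{(r+1)!}\;\beta_r(a,A).\tag{11}$$

Take $\rho\le1/(8kK)$, so that $4KA$ has elements in $[-1,1]$. For $\eta=1/\{8k(k+1)K\}$, we have $4KAv\in\mathcal A$ whenever $\|v\|_\infty\le\eta$. By homogeneity and Lemma A.1,

$$\beta_r(a,A)=(4K)^{-r}\beta_r(a,4KA)\le C\,4^{-r}D/\sqrt{r!}.$$

Substitution in (11) gives $\|f-f_0\|_{L^4}\le CD$. This individual thus contributes at most $CD^2$. Summing over the individuals proves (10). □

## Appendix 5: Proof of Proposition 2

By Corollary 1, we may replace $\hat j$ with $j_*$. Apply the whitening of Appendix 1 to these responses alone. This gives $z=cx+\tilde\varepsilon$, with data matrix $Z$, and unit vectors $u_\ell$ for $\ell\in j_*$. The best linear predictor of $x$ from $y$ is $c'z$.

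Removing $y_\ell$ from $j_*$ reduces the squared multiple correlation at least as much as removing it from $\omega$. Hence $(c'u_\ell)^2\ge\lambda_\ell$, and in particular $\|c\|^2\ge\lambda_{\max}$.

Put $u_t=\sum_\ell t_\ell u_\ell$. Since $\#(j_*)=o(n)$, the bounds used for (6) give $\|P-ZZ'/n\|=o_p(1)$ and $\max_t\|\hat Rt-Zu_t\|=o_p(\sqrt n)$. The vectors $(z-\mathrm iu_t)e^{\mathrm iu_t'z}$ are uniformly sub-Gaussian, and the grid has polynomial size. Their sample means are therefore uniformly within $o_p(1)$ of their expectations. Applying (4) to each coordinate of $z$ gives

$$\max_t\|\hat v_t-\theta_tZc\|=o_p(\sqrt n),\qquad\theta_t=-\mathrm i\,e^{-\|u_t\|^2/2}\nabla\psi(c'u_t).$$

The function $\psi$ is entire and not constant, $\lambda_{\max}$ stays away from zero, and the mesh of the grid tends to zero. Hence $\max_t|\theta_t|$ stays away from zero. It follows that $\hat v$ is within $o_p(\sqrt n)$ of $\theta Zc$, for a real $\theta$ that is bounded away from zero with probability tending to one. Since $\|Zc\|^2/n=\|c\|^2+o_p(1)$, the claim follows. □

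## Appendix 6: Proof of Lemma A.1

For a polynomial $F$, let $[F]$ be the sum of the absolute values of its coefficients. By Assumption A2, $\psi$ is entire and $|\psi(v)|\le\exp(L^2\|v\|^2)$ on $\mathbb C^k$. Cauchy's estimate on the polydisc of radius $\sqrt r$ gives

$$[\psi_r]\le K_0^r/\sqrt{r!},\qquad K_0=ke^{L^2k}.\tag{12}$$

Each $c_\gamma$ is a polynomial of degree at most $|\gamma|+1$ in the elements of $(a,B)$, and

$$\sum_{|\gamma|=r}[c_\gamma]\le(r+1)(k+1)^r[\psi_{r+1}].\tag{13}$$

Let $\mathcal I$ be the ideal generated by all $c_\gamma$ in the ring of complex polynomials. We may assume that $\mathcal I\ne\{0\}$. It has a finite monic Gröbner basis $G_1,\dots,G_q$ for the lexicographic order [5, Chapter 2]. This means that the leading term of every nonzero member of $\mathcal I$ is divisible by the leading monomial of some $G_i$.

Assign weights of at least one to the variables, and give each monomial the product of the weights of its factors. Let $[F]_w$ be the correspondingly weighted sum of absolute coefficients. Choose the weights successively, starting from the last variable and taking each sufficiently large. We can then ensure that, in every $G_i$, the non-leading terms together have at most half the weighted norm of the leading monomial. Let $\bar w$ be the largest weight.

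Take $F\in\mathcal I$ and cancel its leading term by subtracting $EG_i$ for a suitable term $E$. This lowers $[F]_w$ by at least half the weighted norm of the cancelled term, and hence by at least $[E]/2$. Repeating the step reaches zero after finitely many steps. The multipliers $E$ therefore satisfy $\sum[E]\le2[F]_w$. On the cube where all variables lie in $[-1,1]$, we obtain

$$|F|\le2\,\bar w^{\deg F}[F]\max_i|G_i|.\tag{14}$$

There is an integer $r_0$ such that each $G_i$ is a polynomial combination of the $c_\gamma$ with $|\gamma|\le r_0$. Hence $\max_i|G_i|\le C\beta_*$ on the cube, where $\beta_*=\max_{r\le r_0}\beta_r(a,B)$. Apply (14) to each $c_\gamma$ and use (12) and (13). For some $K\ge1$, this gives

$$\beta_r(a,B)\le CK^r\beta_*/\sqrt{r!}\qquad(r\ge0).\tag{15}$$

Finally, split the expansion of $a'\nabla\psi(Bv)$ at degree $r_0$. All norms on polynomials of degree at most $r_0$ are equivalent. So the maximum modulus of the lower part on $[-\eta,\eta]^{k+1}$ is at least $\eta^{r_0}\beta_*/C$. By (15), the remaining part is at most $C\eta^{r_0+1}\beta_*$ there. Thus $\beta_*\le C_\eta N_\eta(a,B)$ for all sufficiently small $\eta$. Since $N_\eta$ is nondecreasing in $\eta$, this holds for every $\eta\in(0,1]$. Combining it with (15) proves the lemma. □

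## References

[1] Azizyan, M., Singh, A. & Wasserman, L. (2015). Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures. *Proc. Mach. Learn. Res.*, **38**, 37–45.

[2] Bai, Z. D., Fujikoshi, Y. & Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. TR No. 18–09, *Statistical Research Group*, Hiroshima University.

[3] Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. & Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *J. Mach. Learn. Res.*, **7**, 247–282.

[4] Cai, T. T., Ma, J. & Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Ann. Statist.*, **47**, 1234–1267.

[5] Cox, D. A., Little, J. & O'Shea, D. (2015). *Ideals, Varieties, and Algorithms* (4th ed.). Springer, Cham.

[6] Davis, D., Díaz, M. & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

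[7] Diakonikolas, I., Kane, D. M. & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*, pp. 73–84.

[8] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. & Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA*, **110**, 14557–14562.

[9] Françoise, J.-P. & Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, **146**, 185–205.

[10] Fujikoshi, Y., Ulyanov, V. V. & Shimizu, R. (2010). *Multivariate Statistics: High-Dimensional and Large-Sample Approximations.* John Wiley & Sons, Hoboken.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press, Cambridge.

[12] Khare, K. & Su, Z. (2024). Response variable selection in multivariate linear regression. *Statist. Sinica*, **34**, 1325–1345.

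[13] Maugis, C., Celeux, G. & Martin-Magniette, M.-L. (2009). Variable selection for clustering with Gaussian mixture models. *Biometrics*, **65**, 701–709.

[14] Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[15] Oda, R., Yanagihara, H. & Fujikoshi, Y. (2021). On model selection consistency using a kick-one-out method for selecting response variables in high-dimensional multivariate linear regression. TR No. 21–07, *Statistical Research Group*, Hiroshima University.

[16] Raftery, A. E. & Dean, N. (2006). Variable selection for model-based clustering. *J. Amer. Statist. Assoc.*, **101**, 168–178.

[17] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

[18] Verzelen, N. & Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.*, **45**, 1920–1950.

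[19] Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

[20] Zhao, L. C., Krishnaiah, P. R. & Bai, Z. D. (1986). On detection of the number of signals in presence of white noise. *J. Multivariate Anal.*, **20**, 1–25.
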